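\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\arraystretch}{1.3}

\begin{document}

\title{Collision Detection and Departing Stations\\ in Ad Hoc Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when deterministic broadcasting in ad hoc multiple access channels needs collision detection.
Stations are anonymous, and packets come from a leaky-bucket adversary that activates at most one station per round.
We consider activation-based algorithms, in which a station follows the channel only while it has packets.
The answer depends on whether a station may depart, unannounced, before its packets are heard.

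For stations that do not depart, we give an algorithm that uses neither collision detection nor control bits and has bounded packet latency for every injection rate below~$\frac25$.
No positive rate was known under these two restrictions, and the best rate known without control bits was~$\frac38$, obtained with collision detection and full sensing.

If stations may depart, then every activation-based algorithm without collision detection fails at every positive rate: an adversary of sufficiently large burstiness can keep a packet waiting forever with finitely many departures.
With collision detection, every rate below~$\frac13$ can be handled with bounded latency, however many stations depart.
\end{abstract}

\section{Introduction}

A multiple access channel delivers a message when exactly one station transmits.
Otherwise the round is either silent or a collision, and the channel has collision detection when stations can tell these two outcomes apart.

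Anantharamu and Chlebus~\cite{AC} introduced ad hoc channels to model a changing population of users.
Stations have no names and their number is unbounded.
An adversary injects packets and activates at most one station per round, so times of activation can be used to break symmetry deterministically.
The algorithms suited to this setting are \emph{activation based}: a station knows nothing of what happened before it obtained packets.
General algorithms, in which passive stations also listen, are \emph{full sensing}.
An algorithm is \emph{adaptive} if its messages carry control bits.

Three algorithms of bounded packet latency were given in~\cite{AC}.
Two are non-adaptive and use collision detection.
They are the activation-based \textsc{Counting-Backoff}, for injection rates below~$\frac13$, and the full-sensing \textsc{Quadruple-Round}, for rate~$\frac38$.
The third is the adaptive activation-based \textsc{Queue-Backoff}, which handles rate~$\frac12$ without collision detection.
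It keeps a station that is known to be active transmitting, so that a round without a message must be a collision.

This substitute for collision detection rests on two things.
A station announces its last packet with a control bit, and it stays on the channel until that packet is heard.
Whether control bits can be avoided was left open in~\cite{AC}.
That stations stay is built into the model and appears not to have been examined, although a user of an ad hoc system may well switch off or move away with packets pending.
We ask whether an ad hoc channel can do without collision detection when its stations may depart, and what it needs when they may not.

\paragraph{Our results.}

We determine when collision detection is necessary for deterministic activation-based algorithms to have bounded packet latency at some positive rate and for every burstiness.
It is necessary exactly when stations may depart, whether or not control bits are available.
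Table~\ref{tab:results} gives a summary.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & stations stay & stations may depart\\
\hline\hline
without collision detection & $\rho<\frac25$ (Theorem~\ref{thm:algorithm}) & no $\rho>0$ (Theorem~\ref{thm:impossible})\\
\hline
with collision detection & $\rho<\frac25$ (Theorem~\ref{thm:algorithm}) & $\rho<\frac13$ (Proposition~\ref{pro:counting})\\
\hline
\end{tabular}
\caption{\label{tab:results}
Injection rates $\rho$ handled with bounded packet latency, for every burstiness, by deterministic activation-based algorithms against $1$-activating adversaries.
The positive entries are attained without control bits and are not claimed to be optimal.
The impossibility holds even with control bits.}
\end{table}

For stations that stay, we give a non-adaptive activation-based algorithm for channels without collision detection.
For each fixed rate $\rho<\frac25$, its packet latency and queue size are linear in the burstiness.
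This settles two questions from~\cite{AC}.
One is whether non-adaptive algorithms can handle any positive rate without collision detection.
The other is whether non-adaptive activation-based algorithms can reach rate~$\frac38$, even with collision detection.
Since $\frac25>\frac38$, the algorithm also raises the best rate known for non-adaptive algorithms of any kind.

For stations that may depart, we show that no activation-based algorithm without collision detection is fair for all burstiness values, at any positive rate.
The adversary uses finitely many departures, and at most one message is heard in the entire execution.
The burstiness and the number of departures depend on the algorithm.
In contrast, \textsc{Counting-Backoff} keeps its range of rates under arbitrary departures.

\paragraph{Related work.}

Adversarial packet arrivals on multiple access channels were studied for randomized backoff by Bender et al.~\cite{BFHKL}, and for deterministic algorithms with named stations by Chlebus et al.~\cite{CKR}.
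Aldawsari et al.~\cite{ACK} analyzed the algorithms of~\cite{AC} on channels with a fixed set of stations.
The rates quoted above are those reported in the survey~\cite{Survey}, and we know of no later improvement for non-adaptive algorithms.
Chlebus et al.~\cite{CKL} considered crashes, with and without collision detection, when a fixed set of named stations has to perform a collection of tasks.

Our algorithm builds on several known ideas.
A station known to be active replaces collision detection in \textsc{Queue-Backoff}, and earlier in the Echo procedure of Kowalski and Pelc~\cite{KP}.
A distributed stack is used by \textsc{Counting-Backoff}.
Omitting a test whose outcome can be deduced is standard in tree algorithms; see Gallager~\cite{Gallager}.
Bender et al.~\cite{BKKP} used successful transmissions to synchronize stations in a randomized algorithm without collision detection.
What we add is a pair of stacks in which each station known to be active pays for one place of unknown occupancy.

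The impossibility proof uses collisions that sustain themselves through retransmissions.
This phenomenon underlies the instability of randomized backoff under Poisson arrivals; see Aldous~\cite{Aldous} and Goldberg and Lapinskas~\cite{GL}.
De Marco et al.~\cite{DKS} used random activation patterns to delay deterministic transmission schedules.
Those results concern stations that do not listen to others, whereas ours listen throughout their activity and may exchange control bits.
We also use a variant of Lorentz's theorem on sparse additive complements~\cite{Lorentz}.

\section{Technical preliminaries}

The model is that of~\cite{AC}, extended by departures.
Time consists of rounds $1,2,\ldots$.
A message is \emph{heard} when it is the only one transmitted in its round, and the station that transmitted it is the \emph{sender}.
Any other round is \emph{void}.
Without collision detection, all void rounds give the same feedback.

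\paragraph{Stations and adversaries.}

A station is \emph{active} when it holds a packet and \emph{passive} otherwise.
There are infinitely many anonymous stations, all initially passive.
A round consists of transmissions, feedback, injections and state transitions, in this order.
A message carries at most one packet, which is discarded when heard.
A station becomes passive as soon as its last packet is heard.

An adversary of \emph{type $(\rho,b)$}, where $0<\rho\le1$ and $b$ is a positive integer, injects at most $\rho|\tau|+b$ packets in each interval~$\tau$ of $|\tau|$ rounds.
We call $\rho$ the \emph{rate} and $b$ the \emph{burstiness}.
Packets may be injected into both active and passive stations, and an injection into a passive station \emph{activates} it.
All our adversaries are \emph{$1$-activating}, which means that they activate at most one station per round.
As in~\cite{AC}, each activation involves a fresh station, and \emph{station~$v$} means the one activated in round~$v$.

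\paragraph{Departures.}

When departures are allowed, the adversary may remove any active stations at the end of a round, and no station is notified.
The packets of a removed station are \emph{withdrawn}.
They still count against the adversary's type.

\paragraph{Algorithms and their performance.}

Algorithms are deterministic, and all stations run the same code.
Under an activation-based algorithm, the actions of a station depend only on the feedback and the numbers of packets it has received since its activation.
Theorem~\ref{thm:impossible} allows this to include the feedback in the round of activation, while our algorithm does not use that feedback.
Under a non-adaptive algorithm, every message is a bare packet whose contents are not inspected.
An adaptive algorithm may attach control bits to packets or send them alone.

An execution is \emph{fair} if every packet is eventually heard or withdrawn.
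It has \emph{packet latency at most~$t$} if this always happens within $t$ rounds of injection.

\section{Limitations on broadcasting with departures}

In this section, we fix an activation-based algorithm for channels without collision detection.
Every station we activate receives two packets at activation and none later.

Station~$v$ is \emph{blind} in round $t>v$ if the rounds $v,\ldots,t-1$ are all void.
Blind stations of the same age have identical histories.
Hence there is a set~$A$ of positive integers such that a blind station~$v$ transmits in round~$t$ if and only if $t-v\in A$.
When $A$ is nonempty, we write $a=\min A$.

An algorithm may try to protect blind stations from collisions by using the $a$ rounds after each message to serve the stations that heard it.
The first lemma shows that these rounds are one too few.

\begin{lemma}
\label{lem:strand}
If $A\ne\emptyset$, then there is an execution with at most $a+2$ activations and at most $a+1$ departures in which one of the following holds.
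\begin{enumerate}
\item[(i)] Exactly one message is ever heard, and some station stays active forever.
\item[(ii)] For the last activated station~$u$, exactly one message is heard before round~$u$, the rounds $u,\ldots,u+a$ are void, and $u$ is the only active station after round~$u+a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=a+1$.
Suppose that station~$1$ and any subset of the stations $2,\ldots,s$ are activated.
The rounds before~$s$ are silent, and station~$1$ transmits alone in round~$s$.
Its message does not depend on the subset, and it still has a packet afterwards.

For $1\le i\le s$, let $M_i$ be the set of rounds $t>s$ in which station~$i$, if present, transmits when the rounds $s+1,\ldots,t-1$ are void.
This set does not depend on which other stations are present.
Restricted to the $a$ rounds $s+1,\ldots,s+a$, the indicator vectors of these $a+1$ sets are linearly dependent over the two-element field.
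So there is a nonempty $X\subseteq\{1,\ldots,s\}$ such that each of these rounds belongs to $M_i$ for an even number of $i\in X$.

Activate the stations in $X\cup\{1\}$.
If $1\notin X$, let station~$1$ depart after round~$s$.
By induction on rounds, each of the rounds $s+1,\ldots,s+a$ has an even number of transmissions and is void.
After round $s+a$, let all the stations of~$X$ depart except for one station~$x$.

If $M_x$ has no element greater than $s+a$, then $x$ never transmits again and (i) holds.
Otherwise, let $t$ be the least such element, and activate also station $u=t-a$.
Since $u>s$, this station is blind and does not transmit before round~$t$.
It collides with~$x$ in round~$t$.
Letting $x$ depart after this round gives~(ii).
\end{proof}

In case~(ii), the later transmissions of~$u$ can be blocked by activating more blind stations.
When $A$ is infinite, we need these stations to block one another while arriving at a low rate.
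The next lemma is a twofold version of the additive complements of Lorentz~\cite{Lorentz}, with the standard probabilistic proof.

\begin{lemma}
\label{lem:cover}
Let $D$ be an infinite set of positive multiples of an integer $g\ge1$, and let $0<\rho\le1$.
There are a finite set $E\subseteq D$, a set $P\subseteq g\mathbb{Z}$ and a positive integer~$n$ such that:
\begin{enumerate}
\item[(i)] each interval $\tau$ of integers contains at most $\frac{\rho}{2}|\tau|+n$ elements of~$P$;
\item[(ii)] for each $w\in g\mathbb{Z}$, there are at least two $e\in E$ with $w-e\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\rho/4$.
Choose $k\ge2$ so large that $\eta=(1-p)^k+kp(1-p)^{k-1}$ is at most~$\rho/8$.
Let $E$ consist of $k$ elements of~$D$, and take $n>\max E$.

Form a set $R\subseteq\mathbb{Z}_n$ by including each residue independently with probability~$p$.
For $y\in\mathbb{Z}_n$, the $k$ residues $y-e/g$ with $e\in E$ are distinct, so fewer than two of them lie in~$R$ with probability~$\eta$.
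For each $y$ for which this happens, add two of these residues to~$R$.
The expected final size of~$R$ is at most $(p+2\eta)n\le\rho n/2$.

Fix an outcome with $|R|\le\rho n/2$, and put $P=\{gy: y\bmod n\in R\}$.
Property~(ii) holds by construction.
Property~(i) holds because any $gn$ consecutive integers contain exactly $|R|$ elements of~$P$.
\end{proof}

\begin{theorem}
\label{thm:impossible}
Consider any deterministic activation-based algorithm for channels without collision detection, adaptive or not, and any rate $0<\rho\le1$.
There are an integer~$b$ and an execution against a $1$-activating adversary of type $(\rho,b)$ in which finitely many stations depart, at most one message is heard, and some station stays active forever.
In particular, this execution is not fair.
\end{theorem}

\begin{proof}
An execution with finitely many injections has type $(\rho,b)$ for a sufficiently large~$b$.
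If $A=\emptyset$, it suffices to activate one station.
Otherwise we apply Lemma~\ref{lem:strand}, and only its case~(ii) needs further argument.

We add activations in rounds later than~$u$.
They do not affect the feedback up to round $u+a$, because the added stations are blind and first transmit after that round.
Let $D=\{d>0: a+d\in A\}$.
While the rounds from~$u$ on remain void, a present station $u+w'$ transmits in round $u+a+w$ exactly when $w-w'\in D\cup\{0\}$.

Suppose first that $D$ is finite.
For each $d\in D$, activate station $u+d$ and let it depart right after its first transmission.
The only transmissions after round $u+a$ occur in the rounds $u+a+d$ for $d\in D$, and in each of them the stations $u$ and $u+d$ collide.
So $u$ stays active forever and no further message is heard.

Suppose next that $D$ is infinite.
No further station will depart.
Let $g=\gcd D$, and let $\Sigma$ be the set of finite sums of elements of~$D$, with repetitions allowed and with $0$ included.
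There is an integer $N\ge0$ such that $\Sigma$ contains every multiple of~$g$ that is at least~$N$.
Take $E$, $P$ and $n$ from Lemma~\ref{lem:cover}, put $m=\max E$, and define
\[
W=\bigl(\Sigma\cap[0,N+m)\bigr)\cup\bigl(P\cap[N+m,\infty)\bigr).
\]
Then $W$ contains $P\cap[N,\infty)$.
The stations activated from round~$u$ on are the stations $u+w$ for $w\in W$.
By Lemma~\ref{lem:cover}(i), the adversary has type $(\rho,b)$ for $b=2(a+2+N+m+n)$.

We show by induction on $w\ge1$ that round $u+a+w$ is void.
It suffices to show that if one station transmits in it, then two do.
\begin{itemize}
\item
Let $w<N+m$.
A transmission implies $w\in\Sigma$.
Since $w>0$, there is $d\in D$ with $w-d\in\Sigma$.
Both $w$ and $w-d$ belong to~$W$, so the stations $u+w$ and $u+w-d$ transmit.
\item
Let $w\ge N+m$.
A transmission implies that $g$ divides~$w$.
There are two $e\in E$ with $w-e\in P$.
Each satisfies $w-e\ge N$, so $w-e\in W$ and station $u+w-e$ transmits.
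\end{itemize}
Thus no message is heard from round~$u$ on, and all these stations stay active forever.
\end{proof}

Theorem~\ref{thm:impossible} does not extend to full-sensing algorithms, whose stations can count rounds from the start.
Let $\pi$ be a sequence in which every positive integer occurs infinitely often, and reserve round~$t$ for station~$\pi(t)$.
This algorithm is fair under arbitrary departures, although its packet latency is unbounded.

\section{A non-adaptive broadcast without collision detection}

In this section, stations do not depart.
We present a non-adaptive activation-based algorithm called \textsc{Two-Stack-Backoff}.
The only feedback it uses is whether a message was heard.

An active station is either \emph{new} or occupies a \emph{place}, which it records in a private variable.
There are three kinds of places:
\begin{itemize}
\item the positions $F_1,F_2,\ldots$ of the \emph{firm stack};
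\item the positions $L_1,L_2,\ldots$ of the \emph{loose stack};
\item an \emph{entry seat}~$Z$ and two \emph{side seats} $S_1,S_2$.
\end{itemize}
A station knows its own place, but need not know which other places are occupied.

The firm stack has no gaps, so its top station can be used to test several places at once.
If it transmits along with them and a message is heard, then they are all vacant.
If the round is void, then one of them is occupied.
Once this station has been heard, the others do not know whether it has another packet, so it moves to the loose stack, where gaps are allowed.
The rules keep the loose stack at most two positions deeper than the firm one.
When the firm stack runs out, the whole loose stack therefore fits into the next test.

\paragraph{New stations.}

Station~$v$ starts as new and listens in the rounds $v+1,\ldots,v+5$.
If it first hears a message in round $v+i$, where $1\le i\le5$, then it takes the $i$th place in the list
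\begin{equation}
\label{eq:list}
Z,\quad L_1,\quad L_2,\quad S_1,\quad S_2 .
\end{equation}
If all five rounds are void, then it transmits in round $v+6$.
If it is still active after this transmission, then it takes place~$F_1$, whatever the feedback.

\paragraph{Placed stations.}

A \emph{frame} consists of the rounds after one heard message, up to and including the next heard message.
The first frame begins in round~$1$.
The $r$th round of a frame is its \emph{step~$r$}.
Placed stations follow Table~\ref{tab:algorithm}, which treats all steps from the sixth on alike.

Every placed station knows which row applies.
It obtained its first place either on hearing a message or after six consecutive void rounds, and it has followed the channel since.

\begin{table}[t]
\centering
\small
\begin{tabular}{|c|l||p{3.3cm}||p{2.6cm}|p{3.9cm}|}
\hline
step & transmit & void round & heard: the sender & heard: other stations\\
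\hline\hline
$1$ & $F_1,Z,L_1,L_2$ & & to $L_1$ & $F_j\to F_{j-1}$, $L_p\to L_{p-1}$\\
\hline
$2$ & $Z,L_1,L_2$ & & to $L_2$ & \\
\hline
$3$ & $L_1,L_2$ & $L_1\to F_1$, $L_2\to F_2$,\newline $F_j\to F_{j+2}$ & to $L_3$ & $Z\to F_1$,\newline $F_j\to F_{j+1}$, $L_p\to L_{p+1}$\\
\hline
$4$ & $F_1,S_1,S_2$ & & from $F_1$ to $L_3$,\newline otherwise to $F_1$ & $Z\to S_2$,\newline $F_j\to F_{j-1}$, $L_p\to L_{p+1}$\\
\hline
$5$ & $S_1,S_2$ & $S_1\to F_1$, $S_2\to F_2$,\newline $F_j\to F_{j+2}$ & to $L_3$ & $Z\to L_4$,\newline $L_p\to L_{p+2}$\\
\hline
$\ge6$ & $F_1$ & $F_j\to F_{j+1}$ & to $L_3$ & $Z\to L_4$,\newline $F_j\to F_{j-1}$, $L_p\to L_{p+2}$\\
\hline
\end{tabular}
\caption{\label{tab:algorithm}
Algorithm \textsc{Two-Stack-Backoff} for placed stations.
Each station at a place listed under ``transmit'' transmits a packet.
The moves for the resulting feedback are then made simultaneously.
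A move from a vacant place has no effect, and a station with no applicable move keeps its place.
A sender with no packets left becomes passive instead of moving.}
\end{table}

As an example, activate station~$1$ with one packet, and stations $4$ and~$5$ with two packets each.
Station~$1$ is heard in round~$7$, which puts station~$5$ at~$L_1$ and station~$4$ at~$L_2$.
They collide in rounds $8$, $9$ and~$10$, and move to $F_1$ and~$F_2$.
Station~$5$ is heard in round~$11$ and moves to~$L_3$.
Station~$4$ is heard in round~$12$, after which the two stations occupy $L_1$ and~$L_2$ again.

If each of them receives at least one more packet in every five rounds, starting from round~$8$, then this pattern repeats forever.
Only two packets are heard per five rounds.
So the queues can grow without bound when $\rho>\frac25$ and $b$ is sufficiently large.

Next we establish the invariant of the algorithm.
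A frame is \emph{regular} if at least one of $F_1,Z,L_1,L_2$ is occupied when it begins, and it is \emph{opening} otherwise.
For a given frame, let $k$ be the number of stations on the firm stack at its beginning.
If the frame ends, let $r$ be its length and $k'$ the number of stations on the firm stack at its end.

\begin{lemma}
\label{lem:invariant}
The following invariant holds at the beginning of every frame:
\begin{quote}
No place holds two stations, the occupied positions of the firm stack are $F_1,\ldots,F_k$, and $L_p$ is vacant for $p>k+2$.
\end{quote}
A regular frame that ends satisfies
\begin{equation}
\label{eq:outcomes}
k'=\begin{cases}
\max(k-1,0) & \text{if } r=1,\\
k+r-2 & \text{if } r=2 \text{ or } r=3,\\
k+r-3 & \text{if } r\ge4.
\end{cases}
\end{equation}
When an opening frame begins, only side seats can be occupied.
If none is, the frame ends with the first transmission of a new station.
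If one is, then $r=4$.
If both are and the frame ends, then $r\ge6$ and $k'=r-5$.
The stations that begin an opening frame on side seats end it passive or on a stack.
\end{lemma}

\begin{proof}
We use induction on frames.
All places are vacant initially.

A station that is new during a frame did not listen to the preceding message, so it was activated in the round of that message or later.
Hence new stations transmit only in steps from the sixth on, at most one per step.
Also, a message in step~$r$ sends the listening new stations to distinct places among the first $\min(r,5)$ in list~\eqref{eq:list}.

\emph{Regular frames.}
Let $c$ be the number of occupied places among $Z,L_1,L_2$ at the beginning.
We follow the steps for as long as the frame lasts.
\begin{enumerate}
\item
If a message is heard and $k>0$, then its sender was at~$F_1$, and the rest of the firm stack moves up.
If a message is heard and $k=0$, then the firm stack stays empty.
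If the step is void, then it is a collision because the frame is regular, so $c\ge1$.

\item
A message leaves the firm stack unchanged.
A void step implies $c\ge2$.

\item
If a message is heard, then exactly one of $L_1,L_2$ is occupied.
Since $c\ge2$, seat~$Z$ is occupied too, and its station fills~$F_1$, which gives $k'=k+1$.
If the step is void, then both $L_1$ and $L_2$ are occupied, because at least one is.
Their stations fill $F_1$ and~$F_2$, and the firm stack has $k+2$ stations.

\item
The station at $F_1$ transmits.
If it is heard, then $k'=k+1$.
Otherwise some side seat is occupied.

\item
If a message is heard, then $k'=k+2$.
Otherwise both side seats are occupied.
Their stations fill $F_1$ and~$F_2$, and the firm stack has $k+4$ stations.

\item
From this step on, the station at $F_1$ transmits.
A void step means that a new station transmitted as well, and that station fills the vacated~$F_1$.
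A message in step~$r$ gives $k'=k+4+(r-6)-1=k+r-3$.
\end{enumerate}
This proves~\eqref{eq:outcomes} and shows that the firm stack never has a gap.

It remains to bound the positions on the loose stack at the end of the frame.
They are at most $\max(k+1,2)$ for $r=1$, at most $k+2$ for $r=2$, at most $k+3$ for $r=3$ or $r=4$, and at most $k+4$ for $r\ge5$.
By~\eqref{eq:outcomes}, each of these bounds is at most $k'+2$.

\emph{Opening frames.}
Here $k=0$ and $Z,L_1,L_2$ are vacant, so by the invariant only side seats can be occupied.

If none is, the channel is silent until a new station transmits alone.
If one is, its station is heard in step~$4$.
In both cases the sender becomes passive or moves to~$F_1$, and no loose position beyond~$L_2$ gets occupied.

If both are, their stations collide in steps $4$ and~$5$ and move to $F_1$ and~$F_2$.
The frame continues as in item~6, so $k'=2+(r-6)-1=r-5\ge1$.
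Seat~$Z$ was vacant, so the deepest occupied loose position is at most $3\le k'+2$.

\emph{Distinct places.}
The moves after a void round fill only positions that the shift of the firm stack has just vacated.
Consider a message in step~$r$.
The places that transmit in this step are vacant, apart from the sender's.
Moreover, $L_1,L_2$ are vacant if $r\ge4$, and $S_1,S_2$ are vacant if $r\ge6$.
So the moves of the other loose stations concern only positions $p\ge3$.
A sender moves to~$F_1$ only when the firm stack is empty.
Given these facts, each row of Table~\ref{tab:algorithm} leaves the placed stations and the sender at distinct places.
It also leaves vacant the first $\min(r,5)$ places of list~\eqref{eq:list}, which are those that listening new stations may take.
\end{proof}

We group frames into \emph{epochs}.
An epoch consists of an opening frame and all the regular frames that follow it before the next opening frame.
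If an opening frame begins with no placed station and its first new station is~$v$, then we omit its rounds up to round~$v$.
No packet is pending at the beginning of an omitted round, and the shortened frame has length~$6$.
If there is no such station~$v$, then the rest of the execution has no packets and we disregard it.

Let $Q(t)$ be the number of packets injected before round~$t$ and not heard by the end of round~$t$.
For an epoch whose first round is $s+1$, we call $q=Q(s)$ its \emph{initial load}.
An epoch with $q>0$ is not shortened, so it directly follows the previous epoch.

From now on the adversary has type $(\rho,b)$ with $\rho<\frac25$, and we write $\delta=2-5\rho$.
Every frame of an epoch ends, since an infinite run of void steps in item~6 would need an activation in every round.

\begin{lemma}
\label{lem:epoch}
Consider an epoch with first round $s+1$ and initial load~$q$.
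If one of its frames ends in round~$t$, then
\begin{equation}
\label{eq:main}
\delta\,(t-s)+2Q(t)\le 5(q+b)+7 .
\end{equation}
The epoch is finite, and every station activated before round~$s$ is passive when it ends.
If it has $\ell$ rounds and $h$ messages are heard in it, then $2\ell\le5h+7$ and $q\le h$.
\end{lemma}

\begin{proof}
By~\eqref{eq:outcomes}, every regular frame satisfies $2r\le5+3(k'-k)$.
The opening frame satisfies $2r\le12+3k'$, since either $r\le6$, or $r>6$ and $k'=r-5$.
Suppose that the $j$th frame of the epoch ends in round~$t$ with $K$ stations on the firm stack.
Summing the inequalities gives
\begin{equation}
\label{eq:sum}
2(t-s)\le5j+3K+7 .
\end{equation}
Each station on the firm stack holds a packet injected before round~$t$, so $K\le Q(t)$.
The adversary's type gives $Q(t)\le q+\rho(t-s)+b-j$.
Multiplying this by~$5$ and using~\eqref{eq:sum} to eliminate~$j$, we obtain
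\[
5Q(t)\le5(q+b)-\delta(t-s)+3Q(t)+7,
\]
which is~\eqref{eq:main}.
This inequality bounds $t-s$, so the epoch is finite.

An opening frame comes next, so both stacks are empty when the epoch ends.
Thus~\eqref{eq:sum} gives $2\ell\le5h+7$.

A station activated before round~$s$ and still active at the beginning of the epoch is on a side seat.
By Lemma~\ref{lem:invariant}, it is passive or on a stack after the opening frame.
No move leads from a stack to a seat, so the station is passive when the epoch ends.
All $q$ packets of the initial load are therefore heard in the epoch.
\end{proof}

A station on a side seat may collect many packets and carry them into the next epoch.
We show that this load cannot accumulate over successive epochs.

\begin{lemma}
\label{lem:load}
Every epoch has initial load at most $b+3/\delta$.
\end{lemma}

\begin{proof}
Let $q_i$, $\ell_i$ and $h_i$ be the initial load, the length and the number of heard messages of epoch~$i$.
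Call this epoch \emph{slow} if $h_i<\rho\ell_i$.
By Lemma~\ref{lem:epoch}, a slow epoch has $2\ell_i<5\rho\ell_i+7$.
Hence $\ell_i<7/\delta$ and $\rho\ell_i<3/\delta$.

Consider an epoch~$n$ with $q_n>0$.
Let $m<n$ be the last epoch that is slow or has initial load~$0$; it exists because $q_1=0$.
The epochs $m,\ldots,n$ follow one another without omitted rounds, so
\[
q_n\le b+(q_m+\rho\ell_m-h_m)+\sum_{m<i<n}(\rho\ell_i-h_i).
\]
No term of the sum is positive.
If epoch~$m$ is slow, then $q_m\le h_m$ gives $q_m+\rho\ell_m-h_m<3/\delta$.
Otherwise $q_m=0$ and $q_m+\rho\ell_m-h_m\le0$.
\end{proof}

\begin{theorem}
\label{thm:algorithm}
Let \textsc{Two-Stack-Backoff} run on a channel with or without collision detection, against a $1$-activating adversary of type $(\rho,b)$ with $\rho<\frac25$, and with no departures.
Then packet latency is at most
\[
\frac{20\,b}{2-5\rho}+\frac{60}{(2-5\rho)^2},
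\]
and at most $5b+\frac{17}{2-5\rho}$ packets are queued at any time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:load} and $\delta<2$, the right-hand side of~\eqref{eq:main} is at most $10b+29/\delta$.
So every epoch has at most $10b/\delta+29/\delta^2$ rounds.

Consider a station~$v$ and the epoch that contains round $v+1$.
If $v$ is still active when this epoch ends, then the next epoch begins at once.
By Lemma~\ref{lem:epoch}, station~$v$ is passive when that epoch ends.
Each packet of~$v$ is thus delayed by at most the total length of two epochs, which gives the bound on latency.

For a frame that ends in round~$t$, inequality~\eqref{eq:main} gives $Q(t)\le5b+15/\delta$.
Only one packet is heard in the frame.
So at most $Q(t)+1\le5b+17/\delta$ packets are queued at the beginning of any of its rounds.
\end{proof}

\section{A broadcast that tolerates departures}

We now assume collision detection, and show that \textsc{Counting-Backoff} of Anantharamu and Chlebus~\cite{AC} needs no change to tolerate departures.

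In that algorithm, a station has a counter that is $0$ at activation.
From the next round on, the station transmits whenever its counter is at most~$1$.
It increments the counter after a collision and decrements it after a silent round.
A sender that remains active sets its counter to~$1$.
The proof below adapts the accounting of three rounds per packet from~\cite{AC}.

\begin{proposition}
\label{pro:counting}
Let \textsc{Counting-Backoff} run on a channel with collision detection, against a $1$-activating adversary of type $(\rho,b)$ with $\rho<\frac13$, and with arbitrary departures.
Then packet latency is at most $\frac{3b}{1-3\rho}$.
\end{proposition}

\begin{proof}
At the beginning of each round, the active stations have distinct nonnegative counters, and only a station activated in the preceding round has counter~$0$.
Indeed, a collision raises all counters, and a silent round lowers counters that are all at least~$2$.
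A sender is the only station with counter at most~$1$.
Departures preserve the property.
It follows that each collision comes directly after an activation.

Consider a packet that is pending at the beginning of round~$t$.
Let $s<t$ be the last round that begins with no active station.
The packet is among the $n\le\rho(t-s)+b$ packets injected in the rounds $s,\ldots,t-1$.
The rounds $s+1,\ldots,t$ include at most $n$ heard messages and at most $n$ collisions.

Let $M$ be the maximum of~$1$ and all the counters.
It equals~$1$ at the beginning of round $s+1$.
It grows only in a collision, and then by at most~$1$.
It drops in each silent round among $s+1,\ldots,t$, because such a round begins with an active station.
So at most $n$ of these rounds are silent.

We obtain $t-s\le3n\le3\rho(t-s)+3b$, and the bound follows.
\end{proof}

\section{Conclusion}

For deterministic activation-based algorithms against $1$-activating adversaries, the need for collision detection is decided by whether stations may depart.
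If they stay, then observing which rounds carry a message is enough to handle every rate below~$\frac25$.
If they may depart, then without collision detection even fairness fails at every positive rate, for a sufficiently large burstiness.

Algorithm \textsc{Two-Stack-Backoff} cannot handle rates above~$\frac25$ for all burstiness values, but we have not shown that other non-adaptive algorithms cannot.

Theorem~\ref{thm:impossible} leaves three questions about channels with departures and without collision detection.
Can a full-sensing algorithm have bounded packet latency at some positive rate, for every burstiness?
Can an activation-based algorithm keep the queues bounded, although it cannot be fair?
Can an activation-based algorithm tolerate a number of departures that is fixed in advance?

\end{document}
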